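# On greedy algorithms with exchanges for convex packing instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Raach and Vohra [2025] showed that the greedy algorithm for a separable concave objective over a packing instance in $\mathbb Z^n_{\ge0}$ can profit from being confined to an inner packing instance. We determine how much more can be gained by any rule that inspects the units in greedy order, always keeps a feasible solution, and may skip units and discard earlier ones. We consider convex packing instances, that is, those given by any number of knapsack constraints, in which every coordinate can reach $2n$. On this class the best inner packing instance may guarantee no more than $2/\sqrt n$. We prove that the optimal worst-case guarantee with exchanges is $n^{-1/4}$, up to logarithmic factors. First, we construct instances on which no such rule, even a randomized one, guarantees more than $O((\log n/n)^{1/4})$. Second, we show that every instance in the class admits a deterministic rule with guarantee $\Omega(n^{-1/4}\log^{-11/2}n)$. We do not bound its running time. The same exponent $1/4$ governs online fractional selection with free disposal from a known independence system.

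**KEYWORDS**

free disposal, greedy algorithm, independence systems, inner approximation, packing problems

## 1 | INTRODUCTION

The greedy algorithm for a packing problem goes through the available units in order of declining marginal value and takes each one that fits. For independence systems, its worst-case guarantee is the rank-quotient of Jenkyns (1976) and Korte and Hausmann (1978). Building on Milgrom (2017) and de Vries and Vohra (2020), de Vries et al. (2025) showed that it can pay to refuse a unit that fits. They run the greedy algorithm on a downward closed subset of the feasible region and give an exact formula for the resulting guarantee.

This paper asks how far that improvement can be pushed. We keep two features of the greedy algorithm: it passes once through the units, and its current solution is always feasible. Otherwise the rule is unrestricted. It may remember everything it has seen, toss coins, and discard earlier units to make room. For convex packing instances in dimension $n$ in which every coordinate can reach $2n$, we show that the best possible guarantee is $n^{-1/4}$, up to logarithmic factors.

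Such rules are priority algorithms (Borodin et al., 2003) with free disposal (Feldman et al., 2009), so the closest earlier work concerns online algorithms. Bartal et al. (2006) proved a polynomial lower bound for selecting a stable set from a known graph, even with preemption. Their bound concerns indivisible elements. For fractional packing, Buchbinder and Naor (2009) obtain a ratio logarithmic in the number of constraints and the range of the coefficients. This is far better than our bound when there are few constraints, but a convex instance may need exponentially many. Kesselheim et al. (2024) therefore ask for ratios that depend on the dimension instead. They obtain polylogarithmic ratios for feasible regions that are well approximated by supermodular norms, and show that this approach can lose a factor $\Omega(\sqrt n)$ in general. We know of no earlier guarantee for general convex regions with an exponent below $1/2$.

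The exponent $1/4$ comes from three rules. If useful elements appear often, it suffices to reserve capacity for them in advance. If many candidates remain plausible for a while, small amounts of them can be stored cheaply. In the remaining case the candidates are soon narrowed down to short lists, but too late to buy them. We then buy a random guess of each list, and show that the guesses together contain a large feasible set even if almost all of them are wrong.

### 1.1 | A motivating example

We first show that inner approximation alone cannot pass the exponent $1/2$.

**Example 1.** There are $M$ channels and $t$ groups of $t$ stations each. Two stations may share a channel exactly if they belong to the same group. If station $c$ of group $a$ receives $x_{ac}$ channels, the feasible allocations are

$$D=\Big\{x\in\mathbb Z_{\ge0}^{t\times t}:\ \sum_{a=1}^t\max_c x_{ac}\le M\Big\}.$$

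A good inner packing instance must let a whole group receive many channels. Being downward closed, it must then let a single station of that group keep them. Repeating this for each group exhausts the channels. Consequently, however large $M$ is, no inner packing instance guarantees more than $2/t=2/\sqrt n$ (see Appendix A.2).

### 1.2 | Outline of the paper

Section 2 defines exchange rules and states the main theorem. Section 3 constructs the instances that limit every rule. Section 4 develops fractional rules for independence systems, and Section 5 applies them to packing instances and to online packing. Section 6 concludes. One proof and some calculations are deferred to the appendix.

## 2 | GREEDY ALGORITHM AND EXCHANGE RULES

Write $[t]=\{1,\dots,t\}$ and $E=[n]$, where $n\ge2$. Let $e^i$ be the $i$-th unit vector and $\chi^A$ the characteristic vector of $A\subseteq E$.

> **Definition.** A **packing instance** is a finite, nonempty, downward closed set $D\subset\mathbb Z^n_{\ge0}$. It is **convex** if $D=\operatorname{conv}(D)\cap\mathbb Z^n$. With $M_i:=\max_{x\in D}x_i$, its **multiplicity** is $\min_iM_i$.

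The polytope $\operatorname{conv}(D)$ is downward closed in $\mathbb R^n_{\ge0}$. Thus the convex packing instances are the bounded sets described by finitely many knapsack constraints.

An objective is a function $f(x)=\sum_if_i(x_i)$ with nonnegative, nondecreasing, discrete concave $f_i$. We put $V^*(D,f):=\max_{x\in D}f(x)$.

For an inner packing instance $G\subseteq D$, de Vries et al. (2025, Theorem 16) prove that the greedy algorithm on $G$ has the worst-case guarantee

$$\omega(D,G)=\min_{\alpha\ne0}\frac{l(G_\alpha)}{r(D_\alpha)}.$$

Here $D$ is assumed to contain the unit vectors, $D_\alpha=\{x\in D:x\le\alpha\}$, and $l$ and $r$ denote the smallest and largest coordinate sum of a maximal element.

A **unit** is a pair $(i,j)$ with $1\le j\le M_i$. Its **marginal value** is $f_i(j)-f_i(j-1)$. A **greedy order** lists the units of positive marginal value by nonincreasing marginal value, with $(i,j)$ before $(i,j+1)$.

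**Algorithm 1.** Greedy algorithm with exchanges

```
Input:  A packing instance D. The units in a greedy order, one at a time.
Set x = 0
for each unit (i,j), announced with its marginal value, do
    choose x' ∈ D with x' ≤ x + e^i
    x = x'
return x
```

> **Definition.** An **exchange rule** for $D$ chooses $x'$ in Algorithm 1 as a function of the announcements so far and possibly of coin tosses. Its **guarantee** is the infimum of $\mathbb E f(x)/V^*(D,f)$ over all objectives with $V^*(D,f)>0$ and all greedy orders.

The greedy algorithm on $G$ is the exchange rule that takes $x'=x+e^i$ if this vector lies in $G$, and $x'=x$ otherwise.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$.*

*(a) For every $M\ge1$ there is a convex packing instance in $\mathbb Z^n_{\ge0}$ of multiplicity $M$ on which every randomized exchange rule has guarantee at most $C(\log n/n)^{1/4}$, even for linear objectives.*

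*(b) Every convex packing instance in $\mathbb Z^n_{\ge0}$ of multiplicity at least $2n$ has a deterministic exchange rule with guarantee at least $c\,n^{-1/4}\log^{-11/2}n$.*

*Remark 3.* Neither hypothesis of part (b) can be dropped. Without convexity, or with multiplicity one, deterministic rules may be limited to $2/n$ (see Appendix A.2).

## 3 | AN EXAMPLE DEMONSTRATING THE LIMITS OF EXCHANGE RULES

We hide the optimum along a random path in a tree, as is common in online lower bounds (e.g., Awerbuch et al., 1996). The tree is exponentially large. We compress it with a random tree code in the sense of Schulman (1996).

Fix $t\ge2$ and put $b=\lceil3t\ln t\rceil$. For a word $z\in[t]^t$, let $z_{<i}$ be its prefix of length $i-1$.

**Lemma 4.** *There are maps $\varphi_u:[b]\to[t]$, one for each word $u$ over $[t]$ of length less than $t$, such that for all $z,\zeta\in[t]^t$,*

$$\big|\{(i,p)\in[t]\times[b]:\ z_{<i}\ne\zeta_{<i},\ \varphi_{z_{<i}}(p)=\varphi_{\zeta_{<i}}(p)\}\big|<3b.$$

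*Proof.* Choose all values $\varphi_u(p)$ independently and uniformly. For fixed $z,\zeta$, the count $N$ on the left is binomial with at most $tb$ trials and success probability $1/t$. Hence $\mathbb E\,2^N\le\exp(b)$, and

$$\Pr[N\ge3b]\le\exp(b)\,8^{-b}\le\exp(-b).$$

There are $t^{2t}<\exp(b)$ pairs $z,\zeta$, so some choice works for all of them. ∎

*Proof of Theorem 2(a).* Take the ground set $[t]\times[t]\times[b]\times[t]$, and call the first coordinate of an element its *round*. For a word $u$ of length $i-1$ and a letter $a\in[t]$, define the block

$$B(u,a)=\{(i,a,p,\varphi_u(p)):p\in[b]\}.$$

For $z\in[t]^t$ put

$$R_z=\bigcup_{i=1}^tB(z_{<i},z_i),\qquad S_z=\bigcup_{i=1}^t\bigcup_{a=1}^tB(z_{<i},a).$$

Let $\mathcal I$ consist of all singletons and all subsets of the sets $R_z$. Let $Q=\operatorname{conv}\{\chi^A:A\in\mathcal I\}$, and let $D$ be the set of integer points of $MQ$. This is a convex packing instance of multiplicity $M$.

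Draw $z$ uniformly and let $f(x)=\sum_{e\in S_z}x_e$. Then $V^*(D,f)=Mtb$. Announce the units in lexicographic order, hence round by round. Fix an exchange rule and write $y=x/M\in Q$ and $y(A)=\sum_{e\in A}y_e$. We bound the final mass on $R_z$ and on $S_z\setminus R_z$ separately.

Every member of $\mathcal I$ has at most $b$ elements in round $i$. So at the end of that round the $t$ disjoint blocks $B(z_{<i},a)$ carry total mass at most $b$. The announcements up to then depend only on $z_{<i}$. Therefore the expected mass on $B(z_{<i},z_i)$ is at most $b/t$. It cannot increase later, so the final vector satisfies

$$\mathbb E\,y(R_z)\le b.\tag{1}$$

Next, let $\zeta\ne z$, and let $d$ be the first position at which these words differ. Before round $d$, the set $R_\zeta$ agrees with $R_z$. In round $d$ it has $b$ elements. In a round $i>d$, its element with third coordinate $p$ lies in $S_z$ only if $\varphi_{\zeta_{<i}}(p)=\varphi_{z_{<i}}(p)$. Lemma 4 now gives $|R_\zeta\cap(S_z\setminus R_z)|\le4b$. Consequently

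$$y(S_z\setminus R_z)\le4b\quad\text{for all }y\in Q.\tag{2}$$

By (1) and (2), $\mathbb Ef(x)\le5Mb$. For some $z$, the rule therefore obtains at most the fraction $5/t$ of the optimum in expectation.

The dimension is $t^3b=\Theta(t^4\log t)$. Given a large $n$, take the largest $t$ with $t^3b\le n$ and pad the ground set with independent singletons of value zero. Then $5/t=O((\log n/n)^{1/4})$. Small $n$ are covered by the choice of $C$. ∎

The proof allows the rule to know the distribution of $f$, so prior information about likely optima does not help here. Ties are also inessential. Lowering the coefficient of the $\tau$-th announced coordinate by $\tau\varepsilon$ forces the order and reveals nothing about $z$.

*Remark 5.* Discarding is necessary to reach the exponent $1/4$. A variant of the construction limits rules that never discard to $O(n^{-1/3})$ (see Appendix A.2).

## 4 | FRACTIONAL RULES FOR INDEPENDENCE SYSTEMS

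Let $(E,\mathcal I)$ be an independence system with rank function $r$, and let $Q=\operatorname{conv}\{\chi^A:A\in\mathcal I\}$.

> **Definition.** A **stream** is a sequence $e_1,e_2,\dots$ of distinct elements of $E$. We write $S$ for its set of elements. A **fractional rule** maintains a vector $y\in Q$, initially zero, that depends on the part of the stream seen so far. When $e$ arrives, no coordinate other than $y_e$ may increase. The **gain** is the final value of $\|y\|_1$.

A fractional rule is a list of vectors, one for each stream, subject to linear inequalities. The fractional rules thus form a polytope. In particular, an average of rules is a rule, and so is the expectation of a randomized rule.

In the weighted version, each element reveals a weight $v_e>0$ on arrival, and the rule may use these weights.

**Theorem 6.** *Every independence system on $n$ elements has a deterministic fractional rule whose final vector satisfies, on every weighted stream,*

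$$\sum_{e\in S}v_ey_e\ \ge\ \frac1R\,\max\{v(A):A\in\mathcal I,\ A\subseteq S\},\qquad R=O(n^{1/4}\log^{9/2}n).$$

Throughout this section,

$$\ell=\lceil\log_2n\rceil+1,\qquad m=\lceil16\,n^{1/4}\ell^{1/2}\rceil .$$

### 4.1 | Random streams

We will use the minimax theorem, so suppose that the stream is drawn from a known distribution.

Fix a length $w$, put $J=\lceil n/w\rceil$, and pad the stream with blanks to length $Jw$. On a blank a rule may only lower coordinates, so padding cannot increase its gain. The **window** $W_j$ is the set of elements arriving at the times $(j-1)w+1,\dots,jw$.

Let $\mathcal F_\tau$ be the information available at time $\tau$, including the coins tossed so far. Coins are independent of the stream. After a prefix of probability zero, all our rules hold the zero vector.

**Lemma 7.** *Let $X\subseteq S$ be a random set such that the membership of each element is decided on its arrival.*

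*(i) Let $Z$ be a random independent set and $p_\tau(e)=\Pr[e\in Z\mid\mathcal F_\tau]$. Then $p_\tau\in Q$. For $\eta>0$, the probability that $e\in Z\cap X$ and that $p_\tau(e)<\eta$ at some time from its arrival on is at most $\eta\Pr[e\in X]$.*

*(ii) If $\mathbb E|X|\le T$ and $\mathbb E\,r(X)\ge\kappa>0$, then some fractional rule has expected gain at least $\kappa^2/(4T)$.*

*Proof.* (i) The vector $p_\tau$ is an average of characteristic vectors of independent sets. Let $A_\tau\in\mathcal F_\tau$ be the event that $\tau$ is the first time at which $e$ has arrived, belongs to $X$, and has $p_\tau(e)<\eta$. These events are disjoint and contained in $\{e\in X\}$. Moreover, $\Pr[e\in Z,\,A_\tau]\le\eta\Pr[A_\tau]$. Sum over $\tau$.

(ii) Let $Z$ be a largest independent subset of $X$ and put $\eta=\kappa/(2T)$. Hold the amount $\eta$ of each $e\in X$ from its arrival until the first time that $p_\tau(e)<\eta$, and nothing from then on. The vector held is at most $p_\tau$, hence lies in $Q$. By (i), the expected number of elements of $Z$ that are dropped is at most $\eta T=\kappa/2$. The expected gain is therefore at least $\eta\kappa/2$. ∎

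The next lemma deals with a set $L$ whose members are identified only at the end of their window. It replaces $L$ by a set that can be chosen on arrival.

**Lemma 8.** *Let $L\subseteq S$ be a function of the stream and of coins tossed in advance, such that $L\cap W_j$ is determined at time $jw$. Let $\nu$ be the largest size of an independent subset of $L$ with at most one element in each window.*

*Using a fresh coin, put $e_\tau$ into $X$ with probability equal to the conditional probability of $e_\tau\in L$, given $e_1,\dots,e_\tau$ and the coins tossed in advance. Then*

$$\mathbb E|X|=\mathbb E|L|\qquad\text{and}\qquad\mathbb E\,\nu\le1+2\ell\;\mathbb E\,r(X).$$

The proof is in Appendix A.1. Lemma 8 is a decoupling inequality. For the adaptive probing of independent items, an inequality of this kind was conjectured by Gupta et al. (2017) and proved by Li et al. (2025). We borrow from the latter the idea of counting labels produced by a greedy procedure. Here the memberships in $L$ may be arbitrarily correlated, and our proof does not use their result.

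### 4.2 | Three rules

> **Definition.** A stream is **$(s,w)$-spread** if some independent set $O\subseteq S$ has exactly $s$ elements in each of $m$ windows of length $w$, and no other elements.

**Lemma 9.** *For all positive integers $s,w$, some fractional rule has gain at least $s/128$ on every $(s,w)$-spread stream.*

*Proof.* There are finitely many streams, and the gain is linear on the polytope of rules. By the minimax theorem, it suffices to obtain expected gain $s/128$ against any given distribution on $(s,w)$-spread streams.

Choose a set $O$ as in the definition for each stream, so that $|O|=ms$. Put

$$\pi_e=\Pr[e\in O],\qquad\sigma_e=\Pr[e\in S],\qquad p_\tau(e)=\Pr[e\in O\mid\mathcal F_\tau].$$

Let $q_e=p_{jw}(e)$ if $e\in W_j$, and $q_e=0$ if $e\notin S$. If $K\subseteq\{e\in S\}$ is an event decided by the end of the window of $e$, then conditioning at the ends of the windows gives

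$$\mathbb E[q_e\mathbf 1_K]=\Pr[e\in O,\ K].\tag{3}$$

Set

$$\delta=\frac{m^2s}{4n},\qquad\theta=8m\delta=\frac{2m^3s}{n}.$$

Every $e\in O$ is of at least one of the following types:

1. $\sigma_e\ge1/m$.
2. $q_e\le\theta$, and $p_\tau(e)\ge\delta$ from the arrival of $e$ to the end of its window.
3. $q_e>\theta$.
4. $\sigma_e<1/m$, and $p_\tau(e)<\delta$ at some time from the arrival of $e$ on.

By Lemma 7(i) with $X=S$ and $Z=O$, the expected number of elements of type 4 is at most $\delta n/m=ms/4$. So one of the first three types has at least $ms/4$ elements in expectation. We give a rule for each case.

*Type 1: reserve capacity.* Set $y_e=\pi_e$ when $e$ arrives and never change it. This is feasible because $\pi\in Q$. The expected gain is

$$\sum_e\pi_e\sigma_e\ge\frac1m\cdot\frac{ms}4=\frac s4 .$$

*Type 2: store a little of each window.* Let $u_j=\Pr[O\cap W_j\ne\emptyset\mid\mathcal F_{jw}]$. The restriction $q^j$ of $q$ to $W_j$ is the conditional expectation of $\chi^{O\cap W_j}$ given $\mathcal F_{jw}$. Hence $q^j\in u_jQ$.

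Call window $j$ *funded* if $u_1+\dots+u_j\le8m$. Since $\mathbb E\sum_ju_j=m$, all windows are funded with probability at least $7/8$.

During the window of $e$, hold the amount $\delta/2$ of $e$ from its arrival until $p_\tau(e)<\delta$, at which point $e$ is dropped. At the end of the window, *keep* $e$ if it has not been dropped, $q_e\le\theta$, and the window is funded. In that case lower $y_e$ permanently to $q_e/(16m)$, which is at most $\delta/2$. Otherwise set $y_e=0$.

The current window contributes a vector that is at most $p_\tau/2\in Q/2$. The completed windows contribute at most $\sum_jq^j/(16m)$, where the sum is over the funded ones. This vector also lies in $Q/2$, so the rule is feasible.

Elements of type 2 in funded windows are kept. The expected number of elements of $O$ in unfunded windows is at most $ms/8$. By (3), the expected gain is

$$\frac1{16m}\sum_e\Pr[e\in O,\ e\text{ is kept}]\ \ge\ \frac1{16m}\Big(\frac{ms}4-\frac{ms}8\Big)=\frac s{128}.$$

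*Type 3: guess the short lists.* Draw a set $Y\subseteq E$ in advance, including each element independently with probability $1/s$. Let $L=\{e\in Y:q_e>\theta\}$. By (3) we have $\mathbb E\sum_eq_e=ms$, so $\mathbb E|L|\le m/\theta$.

If a window contains $a$ elements of $O$ of type 3, then $a\le s$. At least one of them lies in $Y$ with probability $1-(1-1/s)^a\ge a/(2s)$. Since $O$ is independent, the quantity $\nu$ of Lemma 8 satisfies $\mathbb E\,\nu\ge m/8$. As $m\ge16$, that lemma yields a set $X$ with

$$\mathbb E|X|\le\frac m\theta,\qquad\mathbb E\,r(X)\ge\frac{m/8-1}{2\ell}\ge\frac m{32\ell}.$$

Lemma 7(ii) now provides a rule with expected gain at least

$$\frac{m\theta}{4096\,\ell^2}=\frac{m^4s}{2048\,n\ell^2}\ge s,$$

by the choice of $m$. ∎

### 4.3 | Arbitrary streams and weights

*Proof of Theorem 6.* We first treat unit weights. Consider a stream with $r(S)=k\ge6\ell m$. Let $s$ be the largest power of two with $6\ell ms\le k$, so that $s>k/(12\ell m)$.

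Cut an independent subset of $S$ of size $6\ell ms$, in order of arrival, into $3\ell m$ groups of $2s$ elements. The groups span disjoint time intervals. The length of each interval lies in $(w/2,w]$ for some $w\in\{1,2,4,\dots,2^{\ell-1}\}$. At least $3m$ groups share the same $w$.

Each of these groups meets at most two windows of length $w$, so it has at least $s$ elements in one of them. A window meets at most three of their intervals, since it cannot contain two. Thus at least $m$ windows contain $s$ elements of the independent set, and the stream is $(s,w)$-spread.

Now average the rules of Lemma 9 for all $s,w\in\{1,2,4,\dots,2^{\ell-1}\}$, together with the rule that holds the first independent singleton. The last rule covers the case $1\le k<6\ell m$. On every stream, the average has gain at least $r(S)/R_0$, where

$$R_0=1536\,\ell m(\ell^2+1)=O(n^{1/4}\log^{7/2}n).$$

For general weights, ignore every $e$ with $\{e\}\notin\mathcal I$. Put each remaining element in class $k$ if $2^k\le v_e<2^{k+1}$, and run a separate copy of the unit-weight rule on each class.

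Let $k^*$ be the highest class seen so far. Hold the average of the vectors of the $\ell+1$ classes $k^*-\ell,\dots,k^*$. This is a fractional rule, because $k^*$ never decreases and the classes above it are empty.

All lower classes together have weight at most $n2^{k^*-\ell}\le2^{k^*}/2$, which is at most half the optimum. Rounding the weights down to powers of two loses another factor of at most two. The theorem follows with $R=4(\ell+1)R_0$. ∎

## 5 | APPLICATIONS

### 5.1 | Application to convex packing instances

We cut a packing instance into layers and apply Theorem 6 to each layer.

*Proof of Theorem 2(b).* Let $P=\operatorname{conv}(D)$. We may assume $f_i(0)=0$ for all $i$, since adding a nonnegative constant only improves the ratio.

Put $a_i=\lfloor M_i/(2n)\rfloor\ge1$. Then $M_i\le4na_i$. Also $a\le\frac1{2n}\sum_iM_ie^i$, so $a\in P/2$. For $h\in[4n]$ define the independence system

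$$\mathcal I_h=\Big\{A\subseteq E:\ h\sum_{i\in A}a_ie^i\in D\Big\}.$$

Run the rule of Theorem 6 on each $\mathcal I_h$, and call its vector $y^h$. When the unit $(i,ha_i)$ is announced, pass the element $i$ to rule $h$ with the weight

$$v_i^h=f_i(ha_i)-f_i((h-1)a_i).$$

Let $H=\sum_{h=1}^{4n}1/h$. Let $\alpha_i$ be the number of units of coordinate $i$ announced so far, and $\beta_i\in\{0,\dots,a_i-1\}$ its remainder modulo $a_i$. Our exchange rule holds

$$x_i=\max\Big\{\min\{\alpha_i,a_i\},\ \big\lceil\bar y_i+\beta_i/2\big\rceil\Big\},\qquad\text{where}\quad\bar y_i=\frac{a_i}{2H}\sum_{h}y_i^h .$$

*Feasibility.* The vector $(a_iy_i^h)_{i\in E}$ lies in $P/h$, so $\bar y\in P/2$. Since $x\le\bar y+a\in P$ and $x$ is integral, convexity gives $x\in D$.

*Allowed steps.* Suppose that a unit of coordinate $i$ is announced. No other coordinate of $x$ increases. If the new $\alpha_i$ is not a multiple of $a_i$, then $\bar y_i+\beta_i/2$ rises by $1/2$. Otherwise $\bar y_i$ rises by at most $a_i/2$, while $\beta_i/2$ falls by $(a_i-1)/2$. In both cases $x_i$ rises by at most one.

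*Value.* Consider the final vectors. Unannounced units have marginal value zero, so $f(x)\ge f(a)$.

The number $\frac1{2H}\sum_hv_i^hy_i^h$ is a combination of the marginal values of distinct units of coordinate $i$. Its coefficients lie in $[0,1]$ and sum to $\bar y_i\le x_i$. Since marginal values are nonincreasing, this number is at most $f_i(x_i)$. Hence

$$\sum_h\sum_iv_i^hy_i^h\le2Hf(x).$$

Choose an optimal $x^*$ with $x^*\le\alpha$, and let $A_h=\{i:x_i^*\ge ha_i\}$. Then $A_h\in\mathcal I_h$, and all its elements were passed to rule $h$. By concavity and Theorem 6,

$$f(x^*)\le f(a)+\sum_hv^h(A_h)\le f(a)+R\sum_h\sum_iv_i^hy_i^h\le(1+2HR)f(x).$$

Since $H=O(\log n)$, the claim follows. ∎

In particular, the guarantee applies to any number of knapsack constraints, provided that one unit of an item uses at most a fraction $1/(2n)$ of each capacity. The only property of the order used in the proof is that $(i,j)$ precedes $(i,j+1)$.

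### 5.2 | Application to online packing

The proof in Section 3 uses only that $y\in Q$ and that a coordinate cannot rise after its round. It therefore applies to fractional rules. Together with Theorem 6, this gives the following.

**Corollary 10.** *Consider online fractional selection with free disposal from a known independence system on $n$ elements, with weights and arrival order chosen by an adversary. In the worst case over all systems, the optimal competitive ratio is $\Omega((n/\log n)^{1/4})$ and $O(n^{1/4}\log^{9/2}n)$.*

Thus a polylogarithmic ratio for the general online packing problem of Kesselheim et al. (2024, Section 1.4.2) is impossible even if free disposal is granted and all columns are unit vectors.

## 6 | CONCLUSION

We examined how much a single greedy pass can achieve on convex packing instances of multiplicity at least $2n$. Inner approximation can be limited to a guarantee of $2/\sqrt n$. Allowing exchanges raises the worst-case guarantee to $n^{-1/4}$, up to logarithmic factors, and neither randomization nor knowledge of the distribution of the objective improves this exponent.

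Our rule is obtained from the minimax theorem, and we do not know whether a rule of similar quality can run in polynomial time with an optimization oracle for $D$. The exact logarithmic factors and the smallest multiplicity that suffices also remain open.

## APPENDIX A

### A.1 | Omitted arguments

*Proof of Lemma 8.* The equality $\mathbb E|X|=\mathbb E|L|$ follows from the definition of $X$. Write $L_j=L\cap W_j$ and $X_j=X\cap W_j$.

*Step 1: one window.* Let $C\subseteq E$ be determined at time $(j-1)w$. Let $\xi$ and $\xi'$ be the indicators of $L_j\cap C\ne\emptyset$ and $X_j\cap C\ne\emptyset$. We claim that

$$\mathbb E\big[2^{\xi}(1-\xi')\mid\mathcal F_{(j-1)w}\big]\le1.\tag{4}$$

For a time $\tau$ in window $j$, let $I_\tau$ indicate that $e_\tau\in C$ and that no earlier element of this window lies in $X\cap C$. Then

$$\xi'=\sum_\tau I_\tau\mathbf 1[e_\tau\in X],\qquad\xi(1-\xi')\le\sum_\tau I_\tau\mathbf 1[e_\tau\in L].$$

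Condition on $e_1,\dots,e_\tau$ and all coins tossed before time $\tau$. This determines $I_\tau$. It also gives the events $e_\tau\in X$ and $e_\tau\in L$ the same probability, because the sampling coins are independent of the stream and of the coins tossed in advance.

Hence the conditional expectation of $\xi(1-\xi')$ given $\mathcal F_{(j-1)w}$ is at most that of $\xi'$. Since $2^\xi(1-\xi')=1-\xi'+\xi(1-\xi')$, inequality (4) follows.

*Step 2: a recursion.* For $Z\in\mathcal I$, let $g_j(Z)$ be the largest size of a set $A\subseteq(L_1\cup\dots\cup L_j)\setminus Z$ that has at most one element in each window and satisfies $A\cup Z\in\mathcal I$. Thus $g_0(Z)=0$ and $g_J(\emptyset)=\nu$. For any $Z\subseteq E$ put

$$C_j(Z)=\{e\in E\setminus Z:\ Z\cup\{e\}\in\mathcal I,\ g_{j-1}(Z\cup\{e\})=g_{j-1}(Z)\}.$$

This set is determined at time $(j-1)w$, and it is empty if $Z$ is dependent.

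Enlarging $Z$ cannot increase $g_{j-1}(Z)$. Distinguishing whether $A$ contains an element of $L_j$, we obtain for $Z\in\mathcal I$

$$g_j(Z)=g_{j-1}(Z)+\mathbf 1[L_j\cap C_j(Z)\ne\emptyset].\tag{5}$$

*Step 3: labels.* A *label* is a vector $\lambda\in(E\cup\{*\})^J$. Its size $|\lambda|$ is the number of entries other than $*$. Since $J\le n$, there are at most $n^{2k}$ labels of size $k$.

For a fixed label, let $Z_j$ be the set of elements of $E$ among $\lambda_{j+1},\dots,\lambda_J$. Let $\xi_j,\xi_j'$ be the indicators of Step 1 for $C=C_j(Z_j)$, and define

$$\Pi_\lambda=\prod_{j:\ \lambda_j=*}2^{\xi_j}(1-\xi'_j).$$

The $j$-th factor is determined at time $jw$. Applying (4) repeatedly gives $\mathbb E\,\Pi_\lambda\le1$ for every fixed label.

*Step 4: a backward greedy label.* Given the entire outcome, construct a label $\lambda^*$ in the order $j=J,\dots,1$. If $X_j\cap C_j(Z_j)$ is nonempty, let $\lambda_j^*$ be its smallest element. Otherwise let $\lambda^*_j=*$. The chosen elements are distinct and form an independent subset of $X$, so $|\lambda^*|\le r(X)$.

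For this label, the definition of $C_j$ gives $g_{j-1}(Z_{j-1})=g_{j-1}(Z_j)$. Equation (5) therefore telescopes to $\nu=\sum_j\xi_j$. Moreover, $\xi'_j=0$ whenever $\lambda^*_j=*$. Thus $\Pi_{\lambda^*}\ge2^{\nu-|\lambda^*|}$, and

$$\mathbb E\big[2^{\nu}(4n^2)^{-|\lambda^*|}\big]\le\sum_\lambda(2n^2)^{-|\lambda|}\,\mathbb E\,\Pi_\lambda\le\sum_{k\ge0}2^{-k}=2 .$$

By Jensen's inequality, $\mathbb E\,\nu\le1+\log_2(4n^2)\,\mathbb E|\lambda^*|\le1+2\ell\,\mathbb E\,r(X)$. ∎

### A.2 | Omitted calculations

*Calculations in Example 1.* Let $G\subseteq D$ be a packing instance and $\omega=\omega(D,G)$. Suppose that $x\in G$ is supported on the rows before row $a$ and has at most one nonzero entry in each row. Then $\|x\|_1\le M$.

Obtain $\alpha$ from $x$ by setting all entries of row $a$ to $M$. Extend $x$ to a maximal element $x'$ of $G_\alpha$. Since $r(D_\alpha)\ge tM$, we have $\|x'\|_1\ge\omega tM$. So the largest entry of $x'$ in row $a$ is at least $(\omega t-1)M/t$. Set the other entries of that row to zero. The resulting vector lies in $G$ and again has at most one nonzero entry in each row.

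Starting from $x=0$ and treating all $t$ rows gives $(\omega t-1)M\le M$. Hence $\omega\le2/t$.

*Calculations in Remark 3.* Let $n$ be even and split $E$ into two halves. Let $D$ consist of the vectors in $\{0,\dots,M\}^n$ that are supported in one half. This instance is convex for $M=1$ and has multiplicity $2n$ for $M=2n$.

Against a deterministic rule, always announce a unit of marginal value one from a half on which the current $x$ vanishes. Stop when all units of one half have been announced. This is a greedy order for $f_i(j)=\min\{j,\alpha_i\}$, where $\alpha_i$ counts the announced units of coordinate $i$. The rule never holds more than one unit, whereas the optimum is $Mn/2$.

*Calculations in Remark 5.* In Section 3, use words of length $t$ over two letters, keep the range $[t]$ of the maps $\varphi_u$, and take $b=2t$. Lemma 4 remains valid because $4^t<\exp(b)$, and so does (2). The dimension is now $4t^3$.

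If the rule never discards, the masses of the two blocks of round $i$ are fixed before $z_i$ affects any announcement. Hence $\mathbb E\,y(R_z)=\mathbb E\,y(S_z\setminus R_z)\le4b$. The guarantee is therefore at most $8/t=O(n^{-1/3})$.
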